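\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\def\PP{\mathbb{P}}
\def\AA{\mathcal{A}}
\def\EE{\mathcal{E}}
\def\FF{\mathcal{F}}
\def\NN{\mathcal{N}}
\def\e{\varepsilon}
\def\d{\delta}
\def\g{\gamma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Large Budgets, Majorizing Measures, and Synthetic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How large must the privacy budget $\e$ be if synthetic data, made from $n$ points of a metric space, are to lie within expected Wasserstein distance $\g$ of the true data? We answer this question for every compact metric space, up to an additive absolute constant in $\e$ and a factor $O(\log^3 n)$ in $\g$. The answer is a functional of majorizing measure type. It is attained with pure differential privacy, and the lower bound holds even for $(\e,10^{-5})$-privacy. On the cube $[0,1]^d$ with $d\ge2$ no logarithms are lost: for all $n\ge1$ and $\e\ge1$, the min-max error equals
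$$
\min\Big\{n^{-1/d}\,e^{-\frac{d-1}{d(d+1)}\e},\ e^{-\frac{\e}{d+1}}\Big\}
$$
up to factors that depend only on $d$. This is exponentially smaller in $\e$ than the known rate $(\e n)^{-1/d}$. We also show that covering numbers cease to determine the rate when the budget grows. The main tool is a Kraft-type inequality for the Wasserstein norm.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Let $(T,\rho)$ be a compact metric space. Boedihardjo, Strohmer and Vershynin \cite{BSV} asked how well an $\e$-differentially private algorithm can imitate true data $X\in T^n$ by synthetic data $Y$. They measured the error by the Wasserstein distance between the empirical measures, which controls all Lipschitz statistics at once. This leads to the min-max error
$$
\EE(T,n,\e)=\inf_{\AA}\ \sup_{X\in T^n}\E W_1(\mu_Y,\mu_X),\qquad Y=\AA(X),
$$
where $\AA$ ranges over $\e$-differentially private algorithms. They proved that $\EE=n^{-1/d+o(1)}$ if $T$ has Minkowski dimension $d\ge1$ and $\e$ is a small constant. On the cube $[0,1]^d$ with $d\ge2$, He, Vershynin and Zhu \cite{HVZ} then achieved the error $O((\e n)^{-1/d})$.

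These results describe what is gained from more data. A curator, however, has a fixed data set and must choose $\e$, and the values chosen can be large. The budget announced for the redistricting data of the 2020 U.S. Census was $\e=19.61$, in an approximate privacy accounting \cite{Census}. This is about the natural logarithm of the population.

The approach of \cite{BSV} cannot tell what such a budget buys. It passes through private measures, for which $(\e n)^{-1/d}$ is a lower bound on the cube however large $\e$ is \cite[Corollary~9.3]{BSV}. A data set is more special than a measure, since its mass comes in units of $1/n$. We will see that this changes both the rate and the geometric quantity that governs it.

\subsection{The price of accuracy}

Fix $n$ and a target accuracy $\g>0$. All logarithms are natural, and $\log_+t=\max(\log t,0)$. For a probability measure $\mu$ on $T$, set
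\begin{equation}\label{eq:theta}
\theta_j(x)=e^{-j}\,n\,\mu\big(B(x,e^j\g)\big),\qquad j=0,1,2,\dots
\end{equation}
We call $x$ \emph{exposed at level $j$} if $\theta_j(x)<1$. This means that a sample of size $n$ from $\mu$ puts, on average, fewer than $e^j$ points within distance $e^j\g$ of $x$. If each point is allowed an error $\g$, all these points together cannot pay for moving one record across the ball. Let
$$
D(x)=\#\{1\le j\le\log n:\ \theta_j(x)<1\},\qquad H(x)=\log_+\frac1{\theta_0(x)}.
$$
Define the \emph{cost} of replacing a record $x$ by a record $y$ as
\begin{equation}\label{eq:cost}
\kappa_{\mu,\g}(x,y)=D(x)+D(y)+H(y)+\log_+\frac{\rho(x,y)}{n\g},
\end{equation}
and put
$$
\Phi(T,n,\g)=\inf_\mu\ \sup_{x,y\in T}\kappa_{\mu,\g}(x,y).
$$
This has the shape of the majorizing measure functional of Fernique and Talagrand \cite{Fernique,Talagrand}. Our main result identifies it as the price of accuracy $\g$.

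\begin{theorem}[The optimal budget]\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds for every compact metric space $T$, every $n\ge3$ and every $\g>0$. Write $\Phi=\Phi(T,n,\g)$.
\begin{enumerate}
\item[(i)] (Upper bound): there is a $(\Phi+9)$-differentially private algorithm that returns $n$ synthetic points and has accuracy $C\g\log^2n$.
\item[(ii)] (Lower bound): if an $(\e,10^{-5})$-differentially private algorithm has accuracy $c\g/\log n$, then $\e\ge\Phi-C$.
\end{enumerate}
\end{theorem}

The coefficient of $\Phi$ is $1$ in both parts. This matters because the error depends exponentially on the budget. The theorem also shows that approximate privacy is of little help here: on any compact metric space, an $(\e,10^{-5})$-private algorithm can be replaced by a purely $(\e+C)$-private one whose worst-case error is larger by a factor $O(\log^3n)$. Because of the additive constants, the theorem is not meant for small $\e$.

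\subsection{Rates in dimension $d$}

In regular spaces of dimension $d\ne1$, our method determines the error up to a constant factor. Let $N(T,r)$ denote the covering number of $T$ at radius $r$.

\begin{theorem}[Sharp rates]\label{thm:rates}
Let $d>0$, $d\ne1$, and $A\ge1$. Let $T$ be a compact metric space with $\diam T\le1$. For $n\ge1$ and $\e\ge1$, set $p=e^{-\e/(d+1)}$ and
$$
\g_d(n,\e)=\begin{cases}p\,\min\{1,(np)^{-1/d}\},&d>1,\\ p\,\min\{1,(np^d)^{-1}\},&d<1.\end{cases}
$$
\begin{enumerate}
\item[(i)] If $N(T,r)\le Ar^{-d}$ for all $r\in(0,1]$, then $\EE(T,n,\e)\le C\g_d(n,\e)$.
\item[(ii)] If $T$ carries a probability measure that gives mass at most $Ar^d$ to every ball of radius $r$, then no $(\e,10^{-5})$-differentially private algorithm has accuracy $c\g_d(n,\e)$.
\end{enumerate}
Here $C,c>0$ depend only on $d$ and $A$.
\end{theorem}

Both hypotheses hold for the cube with the $\ell^\infty$ metric, and this gives the formula in the abstract. For example, the optimal error on the square is of order $n^{-1/2}e^{-\e/6}$ for $1\le\e\le3\log n$, and of order $e^{-\e/3}$ for larger budgets.

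The measure in (ii) cannot be replaced by a lower bound on covering numbers. Proposition~\ref{prop:star} exhibits a space whose covering numbers are comparable to those of the square, but whose error is $O(n^{-1/2}e^{-\e/3})$. At $\e=3\log n$, the two spaces differ by a factor of order at least $\sqrt n$.

\subsection{A Kraft inequality}

To prove the lower bound, we replace one random record and ask how well the replacement can be located from the output. At a level where the new record is exposed, an accurate algorithm leaves little noise near it. The difference between the output and the old data then looks like a unit point mass.

Theorem~\ref{thm:kraft} shows that a signed measure of small Wasserstein norm has few such lookalikes. Each level at which a point passes for a unit mass multiplies its weight by $e$, and the total weight is still controlled by the norm. The levels need not be consecutive, and nothing is assumed about the geometry of the space.

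\subsection{Comparison to existing work}

The closest works are \cite{BSV,HVZ}. Their upper bounds are polynomial in $\e n$, and their optimality rests on the packing method of Hardt and Talwar \cite{HT}. Theorem~\ref{thm:rates} shows that the rate $(\e n)^{-1/d}$ is optimal for synthetic data only while $\e$ stays bounded. Later work treats other forms of metric privacy \cite{BSV2}, instance optimality \cite{FMST}, and intrinsic dimension \cite{He,ZAYA}. We are not aware of an earlier determination of the Wasserstein error at large budgets.

Exponential decay in $\e$ is well known for a single query, through randomized response \cite{Warner} and the geometric and staircase mechanisms \cite{GRS,GV}. Our algorithm is a hierarchical histogram with geometric noise, as in \cite{HVZ}, with three changes. It skips the exposed levels. It uses different rates for false and for missing records, a device familiar from frequency estimation \cite{WBLJ}. At the top of the hierarchy, it uses a killed random walk on histograms.

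Planting a change at a random leaf and detecting it along a tree is an idea used in lower bounds for private counting \cite{GKKMW,BDL}. See also \cite{HL} for tight bounds on continual counting. The proof of our Kraft inequality resembles moat growing in network design \cite{GW}. The maximal function with enlarged balls in Lemma~\ref{lem:max} is borrowed from \cite{NTV}. The passage from an average bound for every measure to a uniform bound for one measure follows a classical pattern in the theory of majorizing measures, going back to Fernique.

\subsection{The architecture of the paper}

Section~\ref{s:background} fixes notation, and Section~\ref{s:kraft} proves the Kraft inequality. In Section~\ref{s:forest} we build a private algorithm from a forest. In Section~\ref{s:upper} we build the forest from a measure, which proves Theorem~\ref{thm:main}(i). Section~\ref{s:lower} proves part (ii) and gives a polynomial time variant with slightly weaker guarantees. Section~\ref{s:examples} contains the proof of Theorem~\ref{thm:rates} and further examples.

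\section{Background and Notation}\label{s:background}

\subsection{Privacy and accuracy}

Balls $B(x,r)$ are closed, and $\mu_X=\frac1n\sum_i\d_{X_i}$ for $X\in T^n$. Throughout, $J=\lfloor\log n\rfloor$. Before Section~\ref{s:examples}, the letters $C,c$ denote positive absolute constants, which may change from line to line.

\begin{definition}[Differential privacy \cite{DR}]
A randomized algorithm $\AA$ on $T^n$ is $(\e,\d)$-differentially private if
$$
\PP\{\AA(X')\in S\}\le e^\e\,\PP\{\AA(X)\in S\}+\d
$$
for all measurable $S$ and all $X,X'$ that differ in one coordinate. For $\d=0$ we say that $\AA$ is $\e$-differentially private.
\end{definition}

An algorithm whose output is a probability measure $\nu$ on $T$ \emph{has accuracy $\g$} if $\E W_1(\nu,\mu_X)\le\g$ for every input $X$. Our algorithms return $\nu=\mu_Y$ with $Y\in T^n$. Our lower bounds allow any $\nu$.

\subsection{Local Wasserstein norms}

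For a finite signed measure $Z$ of total mass zero, let $\|Z\|$ be the supremum of $\int f\,dZ$ over $1$-Lipschitz functions $f$. By duality, $W_1(\mu,\nu)=\|\mu-\nu\|$. Consider the \emph{tents}
$$
\psi_{z,r}=\big(r-\rho(z,\cdot)\big)_+ .
$$
For any finite signed measure $Z$, define the seminorm
$$
\|Z\|_{z,r}=\sup\Big\{\int f\,dZ:\ f\text{ is $1$-Lipschitz and }|f|\le\psi_{z,r}\Big\}.
$$
In particular, $\|\d_x\|_{z,r}=\psi_{z,r}(x)$.

Call a finite family $(z_i,r_i)$ \emph{separated} if $\rho(z_i,z_l)>r_i+r_l$ for $i\ne l$. If $Z$ has total mass zero, every separated family satisfies
\begin{equation}\label{eq:super}
\sum_i\|Z\|_{z_i,r_i}\le\|Z\|.
\end{equation}
Indeed, a sum of admissible functions $f_i$ is $1$-Lipschitz. The only case to check is $f_i(a)\ne0\ne f_l(b)$ with $i\ne l$, and there
$$
|f_i(a)|+|f_l(b)|\le r_i+r_l-\rho(z_i,a)-\rho(z_l,b)\le\rho(a,b).
$$

\begin{lemma}[Maximal inequality]\label{lem:max}
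Let $F(z,r)\ge0$ satisfy $\sum_iF(z_i,r_i)\le M$ for every separated family. Then, for any finitely supported probability measure $\lambda$ and any $K>0$,
$$
\lambda\big\{z:\ F(z,r)>KM\,\lambda(B(z,2r))\text{ for some }r>0\big\}\le1/K.
$$
\end{lemma}

\begin{proof}
We may assume $M>0$. Choose a witnessing radius for each point of the set that lies in the support of $\lambda$. Go through these points in order of decreasing radius, and keep a point whenever the kept family stays separated. The balls $B(z_i,2r_i)$ of the kept family cover all the points. Their total mass is at most $\sum_iF(z_i,r_i)/(KM)\le1/K$.
\end{proof}

We will use the lemma for $F(z,r)=\|Z\|_{z,r}$ with $M=\|Z\|$, and for $F(z,r)=\nu(B(z,r))$ with $M=1$, where $\nu$ is a probability measure.

\section{A Kraft inequality for the Wasserstein norm}\label{s:kraft}

Fix a signed measure $Z$ of total mass zero, a nonnegative measure $m$ with finite support $S$, and a number $s>0$. Put $s_j=e^js$. For $y\in S$, define
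\begin{equation}\label{eq:eta}
\eta_j(y)=\frac{\|Z-\d_y\|_{y,3s_j}+m(B(y,3s_j))}{s_j},
\qquad V_{Z,m}(y)=\sum_{j\ge1}\big(1-6\eta_j(y)\big)_+.
\end{equation}
Thus $V_{Z,m}(y)$ is a soft count of the levels at which $Z$ resembles $\d_y$ and $m$ is small.

For $A\subset S$, let $\FF_j(A)$ be the class of $1$-Lipschitz functions with $0\le f\le(s_j-\rho(\cdot,A))_+$, and let
$$
M_j(A)=\sup_{f\in\FF_j(A)}\int f\,dZ\ \in\ [0,\|Z\|].
$$

\begin{theorem}[Kraft inequality]\label{thm:kraft}
Let $w:S\to[0,\infty)$ satisfy
\begin{equation}\label{eq:initial}
\int_Aw\,dm\le m(A)+M_0(A)\quad\text{for all }A\subset S.
\end{equation}
(For example, $w=1$ does.) Then
$$
\int w\,e^{V_{Z,m}}\,dm\le m(T)+\|Z\|.
$$
\end{theorem}

\subsection{Heuristics}

We grow a Lipschitz function that certifies a lower bound on $\|Z\|$. Suppose $Z$ resembles $\d_y$ at level $j$. Raising a tent at $y$ from height $s_{j-1}$ to height $s_j$ adds about $(e-1)s_{j-1}$ to the certificate. On the other hand, all that has been certified near $y$ so far is at most about $s_{j-1}$, because $\d_y$ could not give more. So the new tent pays for multiplying all the weight near $y$ by $e$.

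\subsection{Proof of the inequality}

Let $\nu_j$ be the measure with density $w\exp\sum_{l=1}^j(1-6\eta_l)_+$ with respect to $m$. We prove by induction that
\begin{equation}\label{eq:induction}
\nu_j(A)\le m(A)+M_j(A)\quad\text{for all }A\subset S.
\end{equation}
The theorem follows by taking $A=S$ and letting $j\to\infty$. The case $j=0$ is \eqref{eq:initial}. Let $j\ge1$ and fix $A$.

\smallskip
\emph{Step 1: clustering.}
Consider the points of $A$ with $\eta_j<1/6$. Pick one, $y_1$, with the least value of $\eta_j$, and remove the set $A_1$ of those within distance $2s_j$ of it. Repeat with the remaining points to get $y_2,A_2$, and so on. The centers are more than $2s_j$ apart. Writing $t_i=\eta_j(y_i)$, we have $\eta_j\ge t_i$ on $A_i$.

\smallskip
\emph{Step 2: the growth of the weight.}
Every $f\in\FF_{j-1}(A_i)$ satisfies $f\le\psi_{y_i,3s_j}$ and $f(y_i)\le s_{j-1}$. Hence $M_{j-1}(A_i)\le s_{j-1}+\|Z-\d_{y_i}\|_{y_i,3s_j}$. The induction hypothesis for $A_i$ gives
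$$
\nu_{j-1}(A_i)\le s_{j-1}+t_is_j=s_{j-1}(1+et_i).
$$
By convexity, $e^{1-6t}-1\le(e-1)(1-6t)$ for $0\le t\le1/6$. Since $(e-1)(6-e)>2e$, we obtain
\begin{equation}\label{eq:weight}
\nu_j(A)-\nu_{j-1}(A)\le s_{j-1}\sum_i(e-1)(1-6t_i)(1+et_i)\le s_{j-1}\sum_i(e-1-2et_i).
\end{equation}

\smallskip
\emph{Step 3: the growth of the certificate.}
Let $f\in\FF_{j-1}(A)$, and let $g$ be the maximum of $f$ and all the tents $\psi_{y_i,s_j}$. Then $g\in\FF_j(A)$. The tents have disjoint supports, so $g=f+\sum_ih_i$ with $h_i=(\psi_{y_i,s_j}-f)_+$. Each $h_i$ is $2$-Lipschitz, lies between $0$ and $\psi_{y_i,3s_j}$, and satisfies $h_i(y_i)\ge s_j-s_{j-1}$. Therefore
$$
\int h_i\,dZ\ge s_j-s_{j-1}-2t_is_j=s_{j-1}(e-1-2et_i).
$$
Taking the supremum over $f$, we see that $M_j(A)-M_{j-1}(A)$ is at least the right side of \eqref{eq:weight}. This proves \eqref{eq:induction}. \qed

\subsection{An initial weight}

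Call $y$ \emph{marked} if $\int\psi_{y,s/2}\,dZ\ge s/4$. The following weight will account for the term $H$ in the cost.

\begin{lemma}[Marked points]\label{lem:marked}
Let $\mu$ be a finitely supported probability measure and $m=ns\mu$. Then \eqref{eq:initial} holds for
$$
w(y)=1+\frac{\mathbf 1\{y\text{ is marked}\}}{4n\,\mu(B(y,s))}.
$$
\end{lemma}

\begin{proof}
Among the marked points of $A$, pick one with the least value of $\mu(B(\cdot,s))$, remove all those within distance $s$ of it, and repeat. Let $y_1,\dots,y_k$ be the points picked. Each removed group contributes at most $1$ to $\int d\mu(y)/\mu(B(y,s))$, so $\int_A(w-1)\,dm\le ks/4$. The tents $\psi_{y_i,s/2}$ have disjoint supports and their sum belongs to $\FF_0(A)$. Hence $M_0(A)\ge ks/4$.
\end{proof}

\section{Private synthetic data on a forest}\label{s:forest}

\subsection{The algorithm}

Take a finite rooted forest whose nodes are placed at points of $T$. Several nodes may share a location. Assign each $x\in T$, measurably, to a node within distance $r$ of $x$. Let $o(x)$ be the root above that node, and let $P(x)$ be the set of non-root nodes on the path from that node to $o(x)$.

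Each non-root node $v$ has a parent $v'$, a length $\ell_v=\rho(v,v')$, and two parameters $q_v^+,q_v^->0$. Each root $u$ has a weight $w_u>0$, and these weights sum to at most $1$. Finally, fix $\Lambda>0$.

Given $X\in T^n$, let $n_v$ be the number of records whose path, root included, contains $v$. The algorithm has three steps.

\smallskip
\emph{Step 1: noisy counts.} For each non-root node put $\tilde n_v=(n_v+G_v^+-G_v^-)_+$. Here the $G_v^\pm$ are independent geometric variables on $\{0,1,2,\dots\}$ with means $q_v^\pm$.

\smallskip
\emph{Step 2: a killed walk.} Start from the histogram $(n_u)$ on the roots and repeat the following, independently of Step 1. Stop with probability $1/2$. Otherwise make at most one move: for each root $u$ with a positive current count and each root $v$, move one unit from $u$ to $v$ with probability
$$
\frac{w_u+1/n}{2}\cdot\frac{w_v}{\max\{1,\rho(u,v)/\Lambda\}}.
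$$
These probabilities sum to at most $1$, because at most $n$ roots are occupied. Let $(\tilde n_u)$ be the final histogram.

\smallskip
\emph{Step 3: projection.} Form the signed measure of total mass $n$
\begin{equation}\label{eq:sigma}
\tilde\sigma=\sum_{u\text{ root}}\tilde n_u\d_u+\sum_{v\text{ non-root}}\tilde n_v(\d_v-\d_{v'}).
\end{equation}
Return an $n$-tuple $Y$ of node locations that minimizes $\|n\mu_Y-\tilde\sigma\|$.

\subsection{Privacy and accuracy}

For roots $u\ne v$, put
$$
\Gamma(u,v)=\frac{4\max\{1,\rho(u,v)/\Lambda\}}{(w_u+1/n)\,w_v},\qquad\Gamma(u,u)=1.
$$

\begin{proposition}[Synthetic data on a forest]\label{prop:forest}
The algorithm has the following properties.
\begin{enumerate}
\item[(i)] (Privacy): it is $\e$-differentially private provided that, for all $x,y\in T$,
\begin{equation}\label{eq:forestprivacy}
\Gamma(o(x),o(y))\prod_{v\in P(x)}\Big(1+\frac1{q_v^-}\Big)\prod_{v\in P(y)}\Big(1+\frac1{q_v^+}\Big)\le e^\e.
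\end{equation}
\item[(ii)] (Accuracy): for every input $X$,
$$
\E W_1(\mu_Y,\mu_X)\le r+\frac2n\Big(\Lambda+\sum_{v\text{ non-root}}\ell_v\big(q_v^++q_v^-\mathbf 1\{n_v>0\}\big)\Big).
$$
If there is only one root, the term $\Lambda$ can be dropped.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $X'$ be obtained from $X$ by replacing a record $x$ by $y$. The non-root counts go up by one on $P(y)\setminus P(x)$ and down by one on $P(x)\setminus P(y)$. A geometric variable with mean $q$ satisfies $\PP\{G=k\}\le(1+1/q)\PP\{G=k+1\}$ for all integers $k$. So raising $n_v$ by one multiplies the probability of any value of $\tilde n_v$ by at most $1+1/q_v^+$. Lowering $n_v$ by one multiplies it by at most $1+1/q_v^-$.

Suppose $o(x)\ne o(y)$. With probability $1/\Gamma(o(x),o(y))$, the walk for $X$ does not stop at once and first moves a unit from $o(x)$ to $o(y)$. From then on it is the walk for $X'$. Hence any final histogram is at most $\Gamma(o(x),o(y))$ times more likely under $X'$ than under $X$. Multiply these bounds, and note that Step 3 is postprocessing.

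(ii) Let $\sigma$ be the measure \eqref{eq:sigma} with the true counts. By telescoping, $\sigma/n$ is the empirical measure of the assigned nodes, so $W_1(\sigma/n,\mu_X)\le r$. By minimality, $\|n\mu_Y-\sigma\|\le2\|\tilde\sigma-\sigma\|$. For a non-root node, $|\tilde n_v-n_v|\le G_v^++G_v^-\mathbf 1\{n_v>0\}$. The walk makes one attempt on average, and each attempt transports a unit over a conditional expected distance at most $\Lambda$. The triangle inequality completes the proof.
\end{proof}

\section{Private synthetic data on a metric space}\label{s:upper}

We now prove Theorem~\ref{thm:main}(i). The uniform measure on a $\g$-net shows that $\Phi<\infty$. Fix $\mu$ with $\sup\kappa_{\mu,\g}\le\Phi+1/2$. Write $r_j=e^j\g$ and $L=\log n$.

\subsection{Construction}

Let $\NN_0$ be a maximal subset of $T$ with mutual distances larger than $2\g$. For $1\le j\le J$, let $\NN_j$ be a maximal subset of $\{x:\theta_j(x)\ge1\}$ with mutual distances larger than $2r_j$. The points of $\NN_j$ are the nodes of level $j$. Assign each $x\in T$ to a nearest node of level $0$, so that $r=2\g$.

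For a node $v$ of level $j$, find the least $j'\in(j,J]$ such that $\NN_{j'}$ has a point within distance $5r_{j'}$ of $v$. Make one such point the parent of $v$. If there is no such $j'$, then $v$ is a root. Take $\Lambda=n\g$, put $w_v=\mu(B(v,r_j))>0$ for every node, and for the non-root nodes put
$$
q_v^+=L\,nw_v\,e^{1-j'},\qquad q_v^-=L\,(nw_v+1)\,e^{1-j'}.
$$

The balls $B(v,r_j)$ of one level are disjoint. If two balls of different levels meet, the node of the lower level has a parent. So the balls of the roots are disjoint, and the root weights sum to at most $1$.

\subsection{Accuracy}

Since $\ell_v\le5e^{j'}\g$, the term of $v$ in Proposition~\ref{prop:forest}(ii) is at most $5e\g L\,(2nw_v+\mathbf 1\{n_v>0\})$. These terms sum to at most $15e\g Ln$ on each level, and non-root nodes occupy at most $J\le L$ levels. The accuracy is therefore at most $4\g+30e\g L^2$.

\subsection{Privacy}

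It suffices to check \eqref{eq:forestprivacy} for $x,y\in\NN_0$. Let $y=v_0,v_1,\dots,v_k$ be the path from $y$ to its root, with levels $0=j_0<\dots<j_k$. Put $j_{k+1}=J+1$. Summing a geometric series gives $\rho(y,v_i)\le8r_{j_i}$.

The path skips only levels at which $y$ is exposed. Indeed, let $j_i<j\le J$ and $\theta_j(y)\ge1$. By maximality, $\NN_j$ has a point within $2r_j$ of $y$. This point is within $2r_j+8r_j/e<5r_j$ of $v_i$, so $j_{i+1}\le j$. Thus the gaps $g_i=j_{i+1}-j_i-1$ satisfy
$$
g_0+\dots+g_k\le D(y).
$$

Put $h_0=H(y)$ and $h_i=0$ for $i\ge1$. Then $nw_{v_i}\ge e^{j_i-h_i}$ for all $i$. Consequently
$$
\log\Big(1+\frac1{q_{v_i}^+}\Big)\le\log\Big(1+\frac{e^{g_i+h_i}}L\Big)\le g_i+h_i+\frac1L\quad(i<k),
\qquad\log\frac1{w_{v_k}}\le g_k+h_k+1.
$$
As $k\le L$, the right sides sum to at most $D(y)+H(y)+2$.

For the path of $x$ we use $q_v^-$ and $w_v+1/n$ instead. Every node $v$ of level $j\ge0$ has $nw_v+1\ge e^j$, so the same computation gives $D(x)+2$. Finally, $\rho(o(x),o(y))\le\rho(x,y)+16n\g$. The logarithm of the left side of \eqref{eq:forestprivacy} is therefore at most
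$$
\kappa_{\mu,\g}(x,y)+4+\log4+\log17\le\Phi+9.
$$
Theorem~\ref{thm:main}(i) is proved. \qed

\section{A lower bound}\label{s:lower}

\subsection{A master lower bound}

Define the \emph{soft cost} $\tilde\kappa_{\mu,\g}$ by formula \eqref{eq:cost}, with $D$ replaced by
$$
\tilde D(x)=\sum_{j=1}^J\big(1-\theta_j(x)\big)_+.
$$

\begin{proposition}[A random replacement is cheap]\label{prop:master}
Let $n\ge1$, and suppose that an $(\e,10^{-5})$-differentially private algorithm $\AA$ on $T^n$ has accuracy $c\g$. Then every finitely supported probability measure $\mu$ on $T$ satisfies
$$
(\mu\otimes\mu)\big\{\tilde\kappa_{\mu,\g}>\e+C\big\}\le10^{-4}.
$$
\end{proposition}

\begin{proof}
Put $K=10^5$, $k=\lceil\log(30K)\rceil$, $s=e^{-k}\g/12$ and $s_j=e^js$. Choose $c$ so that $c\g=s/K^3$.

Let $X_1,\dots,X_n,y$ be independent with law $\mu$, and let $I$ be an independent uniform index. Put $x=X_I$, and let $X'$ be $X$ with its $I$-th record replaced by $y$. For a probability measure $\nu$, set
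$$
Z=n(\nu-\mu_X),\qquad m_+=ns\mu,\qquad m_-=ns\mu_X.
$$
With the weight $w$ of Lemma~\ref{lem:marked}, define the statistic
$$
\Psi(\nu)=\log w(y)+V_{Z,m_+}(y)+V_{-Z,m_-}(x)-\log\Big(1+\frac{\|Z\|}{ns}\Big).
$$
We will show that $\Psi$ is small on $\AA(X)$ and large on $\AA(X')$.

\smallskip
\emph{Step 1: before the replacement.}
Let $\nu=\AA(X)$. Given $X$ and $\nu$, the points $x$ and $y$ are independent, with laws $\mu_X$ and $\mu$. By Theorem~\ref{thm:kraft}, each of $w(y)e^{V_{Z,m_+}(y)}$ and $e^{V_{-Z,m_-}(x)}$ has conditional mean at most $1+\|Z\|/(ns)$. Hence
\begin{equation}\label{eq:null}
\E e^{\Psi(\AA(X))}\le1+\frac{\E\|Z\|}{ns}\le2.
\end{equation}

\smallskip
\emph{Step 2: a good event after the replacement.}
Now let $\nu=\AA(X')$ and $Z'=n(\nu-\mu_{X'})$, so that $Z=Z'+\d_y-\d_x$. Given $X'$ and $\nu$, the point $x$ has law $\mu$ and the point $y$ has law $\mu_{X'}$. Also, $y$ is independent of $(X,x)$. Let $G$ be the event that $\|Z'\|\le ns/K^2$ and that, for all $r>0$,
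\begin{align*}
\|Z'\|_{x,r}&\le K\|Z'\|\,\mu(B(x,2r)),&\|Z'\|_{y,r}&\le K\|Z'\|\,\mu_{X'}(B(y,2r)),\\
\mu_{X'}(B(x,r))&\le K\mu(B(x,2r)),&\mu_X(B(y,r))&\le K\mu(B(y,2r)),\\
\d_y(B(x,r))&\le K\mu(B(x,2r)),&\d_x(B(y,r))&\le K\mu(B(y,2r)).
\end{align*}
Markov's inequality and six applications of Lemma~\ref{lem:max} give $\PP(G^c)\le7/K$. The masses that $\mu_X$ and $\mu_{X'}$ give to a set differ by at most $1/n$. So on $G$, for both $z=x$ and $z=y$,
\begin{equation}\label{eq:local}
\|Z'\|_{z,r}\le s\big(K^{-1}+n\mu(B(z,4r))\big),\qquad
m_\pm(B(z,r))\le s\big(1+Kn\mu(B(z,2r))\big).
\end{equation}
We assume $G$ in the next two steps.

\smallskip
\emph{Step 3: the initial weight.}
Suppose $n\mu(B(y,2s))<1/K$. Then $x\notin B(y,s/2)$ by the definition of $G$, and $\|Z'\|_{y,s/2}\le2s/K\le s/4$ by \eqref{eq:local}. So $y$ is marked, and $w(y)\ge e^{H(y)}/4$. In the opposite case $H(y)\le\log K$, since $\g\ge2s$. Either way,
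$$
\log w(y)\ge H(y)-\log K.
$$

\smallskip
\emph{Step 4: the other levels.}
Let $\eta_j(y)$ and $\eta_j(x)$ be the quantities \eqref{eq:eta} for $(Z,m_+)$ and $(-Z,m_-)$, respectively. Note that $Z-\d_y=Z'-\d_x$ and $-Z-\d_x=-Z'-\d_y$. Fix $z\in\{x,y\}$.

First let $k<j\le J$, and put $b=n\mu(B(z,12s_j))$. The other point contributes at most $3s_j\mathbf 1\{\rho(x,y)\le3s_j\}$ to the local norm. This is at most $3s_jKb/n\le3Ksb$, because $s_j\le ns$. Together with \eqref{eq:local}, we get $\eta_j(z)\le e^{-j}(2+5Kb)$. Since $12s_j=e^{j-k}\g$ and $30K\le e^k$, it follows that
$$
6\eta_j(z)\le12e^{-j}+\theta_{j-k}(z).
$$
These levels thus contribute at least $\tilde D(z)-k-7$ to the sum in \eqref{eq:eta}.

Next let $j>J$ and $3s_j\le\rho(x,y)$. The other point now contributes nothing, so
$$
\eta_j(z)\le\frac{\|Z'\|+ns}{s_j}\le2ne^{-j}.
$$
Put $\tau=\log_+(\rho(x,y)/(ns))$. There are at least $\tau-3$ such levels, and $\sum_{j>J}12ne^{-j}\le19$. So they contribute at least $\tau-22$.

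Finally, $\|Z\|\le\rho(x,y)+ns$, so the term subtracted in $\Psi$ is at most $\tau+\log3$. Adding everything, we find that on $G$,
\begin{equation}\label{eq:alt}
\Psi(\AA(X'))\ge H(y)+\tilde D(x)+\tilde D(y)+\tau-C_1\ge\tilde\kappa_{\mu,\g}(x,y)-C_1,
\end{equation}
where $C_1$ is an absolute constant.

\smallskip
\emph{Step 5: privacy.}
Apply the definition of privacy conditionally on $X,y,I$. By \eqref{eq:null},
$$
\PP\{\Psi(\AA(X'))>\e+\log K\}\le e^\e\,\PP\{\Psi(\AA(X))>\e+\log K\}+\frac1K\le\frac3K.
$$
By \eqref{eq:alt}, the probability that $\tilde\kappa_{\mu,\g}(x,y)>\e+\log K+C_1$ is at most $10/K$. Since $(x,y)$ has law $\mu\otimes\mu$, the proof is complete.
\end{proof}

\subsection{From soft costs and independent pairs to the general case}

\begin{lemma}[Hard and soft costs]\label{lem:soft}
Let $n\ge3$ and $k=\lceil\log\log n\rceil$. Then $\kappa_{\mu,\g}\le\tilde\kappa_{\mu,e^{-k}\g}+6$.
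\end{lemma}

\begin{proof}
The last two terms of \eqref{eq:cost} can only grow when $\g$ decreases. Let $\theta'_j$ and $\tilde D'$ refer to $e^{-k}\g$. We must show that $\tilde D'(x)\ge D(x)-3$, and we may assume $D(x)>0$. If $\theta_i(x)<1$, then $\theta'_j(x)\le e^{i-j}$ for all $j\le i+k$.

Let $i_0\ge1$ be the first exposed level. If $i_0>J-k$, the levels $i_0,\dots,J$ contribute at least $(J-i_0+1)-2\ge D(x)-2$ to $\tilde D'(x)$. Otherwise the levels $i_0,\dots,i_0+k-1$ contribute at least $k-2$. In addition, each exposed $i\le J-k$ gives a different level $i+k$, which contributes at least $1-e^{-k}$. There are at least $D(x)-k$ such $i$, and $Je^{-k}\le1$.
\end{proof}

For a probability measure $\pi$ on $T\times T$ with marginals $\pi_1,\pi_2$, write $\bar\pi=(\pi_1+\pi_2)/2$.

\begin{lemma}[Dependent pairs]\label{lem:pairs}
Let $n\ge3$, and suppose that an $(\e,10^{-5})$-differentially private algorithm on $T^n$ has accuracy $c\g/\log n$. Then every finitely supported $\pi$ satisfies
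$$
\pi\{\kappa_{\bar\pi,\g}\le\e+C\}>1/2.
$$
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_{\bar\pi,\g}$. Proposition~\ref{prop:master} and Lemma~\ref{lem:soft} give an absolute constant $C_2$ such that
\begin{equation}\label{eq:product}
(\pi_1\otimes\pi_2)\{\kappa>\e+C_2\}\le4(\bar\pi\otimes\bar\pi)\{\kappa>\e+C_2\}\le4\cdot10^{-4}.
\end{equation}
Suppose the lemma fails for $C=C_2+\log3$. Draw $(x,y)\sim\pi$, $x'\sim\pi_1$ and $y'\sim\pi_2$ independently, and consider the events
$$
\kappa(x,y)>\e+C,\qquad D(x')\ge D(x),\qquad(D+H)(y')\ge(D+H)(y).
$$
The set of $x$ for which the second event has conditional probability below $1/5$ is an upper level set of $D$, and its $\pi_1$-mass is below $1/5$. The same holds for $y$ and the third event. So the three events occur together with probability at least $(\frac12-\frac25)\cdot\frac1{25}=\frac1{250}$.

By the triangle inequality, one of the pairs $(x,y')$, $(x',y')$, $(x',y)$ is at distance at least $\rho(x,y)/3$. When the three events occur, that pair has cost above $\e+C_2$. Each of these pairs has law $\pi_1\otimes\pi_2$, so the left side of \eqref{eq:product} is at least $1/750$. This is a contradiction.
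\end{proof}

\subsection{Finding the majorizing measure}

We use the lemma of Knaster, Kuratowski and Mazurkiewicz \cite{KKM} in the following form. Let $\Omega$ be a finite set, and let $F_\omega$, $\omega\in\Omega$, be closed sets of probability measures on $\Omega$. If every $\pi$ belongs to $F_\omega$ for some $\omega$ in its support, then the sets $F_\omega$ have a common point.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\NN$ be a finite $\g$-net of $T$ and $\Omega=\NN\times\NN$. With the constant of Lemma~\ref{lem:pairs}, put
$$
F_{(x,y)}=\{\pi:\ \kappa_{\bar\pi,\g}(x,y)\le\e+C\}.
$$
Each $\theta_j(x)$ is continuous in $\pi$, and exposure is defined by a strict inequality. So the cost is lower semicontinuous in $\pi$, and these sets are closed. Lemma~\ref{lem:pairs} verifies the covering hypothesis. We obtain a measure $\mu=\bar\pi$ with $\kappa_{\mu,\g}\le\e+C$ on $\NN\times\NN$.

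Let $x,y\in T$, and let $x',y'$ be their nearest points in $\NN$. For $j\ge0$ we have $B(x,2e^j\g)\supset B(x',e^j\g)$, and likewise for $y$. Moreover,
$$
\frac{\rho(x,y)}{2n\g}\le\frac{\rho(x',y')}{2n\g}+\frac1n\le\max\Big\{\frac{\rho(x',y')}{n\g},\,1\Big\}.
$$
Hence $\kappa_{\mu,2\g}(x,y)\le\kappa_{\mu,\g}(x',y')$, and so $\Phi(T,n,2\g)\le\e+C$. It remains to replace $\g$ by $\g/2$.
\end{proof}

\begin{remark}[A polynomial time variant]
The last argument is not constructive, but it can be made so at a small loss. Assume the hypothesis of Lemma~\ref{lem:pairs}. Suppose we are given a $\g$-net $\NN$ with $N\ge3$ points, and can evaluate distances. Then an $(\e+3\log\log N+C)$-differentially private algorithm with accuracy $C\g\log^2n\log N$ can be found and run with an expected number of real arithmetic and sampling operations polynomial in $n$ and $N$.

Start with all pairs in $\NN\times\NN$. In round $t$, let $\pi_t$ be uniform on the remaining pairs, and discard the half of them, rounded up, with the smallest $\kappa_{\bar\pi_t,\g}$. By Lemma~\ref{lem:pairs}, the discarded pairs have cost at most $\e+C$. There are at most $2\log_2N+1$ rounds. Let $\mu$ be the average of the measures $\bar\pi_t$, and let $k=\lceil\log(2\log_2N+1)\rceil$.

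Since $\mu\ge e^{-k}\bar\pi_t$, exposure at level $j$ for $(\mu,e^k\g)$ implies exposure at level $j+k$ for $(\bar\pi_t,\g)$. Hence $\kappa_{\mu,e^k\g}\le\kappa_{\bar\pi_t,\g}+3k$ for every $t$. Now round the data to $\NN$ and apply the construction of Section~\ref{s:upper} to $(\NN,\mu,e^k\g)$. Its projection step is a minimum cost flow problem with integer supplies.
\end{remark}

\section{Examples and asymptotics}\label{s:examples}

In this section, constants may depend on $d$ and $A$. Recall that $p=e^{-\e/(d+1)}$ and $\e\ge1$.

\subsection{Upper bounds in dimension $d$}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(i)]
All $r$-nets below have at most $Ar^{-d}$ points. In a sequence of nets, the parent of a node is a nearest node in the next coarser net. Let $M\ge1$ be a large constant.

\smallskip
\emph{Accuracy $Cp$, for any $d$.}
Put $r=(2A)^{1/(d+1)}p$. We may assume $r\le1$. Round each record to an $r$-net and then, independently with probability $r$, replace it by a uniform point of the net. The accuracy is $2r$. The likelihood ratio is at most $1+Ar^{-d-1}=1+e^\e/2\le e^\e$.

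\smallskip
\emph{Accuracy $Cp(np)^{-1/d}$, for $d>1$ and $np\ge1$.}
Put $R=(np)^{-1/d}$. Use a single root, the $2^iR$-nets for all $i\ge0$ with $2^iR<1$, and at the bottom a $pR$-net, to which the records are assigned. On the $2^iR$-net take $q^\pm=M2^{i(d-1)/2}$. At the bottom take $q^-=Mp$ and $q^+=Mp^d$.

The bottom edges have length at most $R$, and the edges from the $2^iR$-net have length at most $2^{i+1}R$. Since $R^{-d}=np$, the sum in Proposition~\ref{prop:forest}(ii) is at most
$$
R\big(A(pR)^{-d}Mp^d+nMp\big)+4AMR^{1-d}\sum_{i\ge0}2^{-i(d-1)/2}\le CMnpR.
$$
So the accuracy is $CMpR$. The left side of \eqref{eq:forestprivacy} is at most
$$
e^{C/M}\Big(1+\frac1{Mp}\Big)\Big(1+\frac1{Mp^d}\Big)\le e^{C/M}\Big(\frac1e+\frac3M\Big)e^\e,
$$
which is at most $e^\e$ for large $M$.

\smallskip
\emph{Accuracy $Cp^{1-d}/n$, for $d<1$.}
Given $R\le1$, let the roots form an $R$-net, with equal weights summing to $1$. Below them use the $2^{-i}R$-nets for $i=1,2,\dots$, stopping once $2^{-i}R\le R^{1-d}/n$, and assign the records to the finest net. On the $i$-th net take $q^\pm=M2^{i(1-d)/2}$. The accuracy is at most $(CMR^{1-d}+2\Lambda)/n$. For large $M$, the two products in \eqref{eq:forestprivacy} together are at most $e$.

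If $12A^2p^{1-d}\le1$, take $R=p$ and $\Lambda=12A^2p^{1-d}$. Then
$$
\Gamma\le\frac{4A^2}{\Lambda p^{2d}}=\frac{e^\e}3,
$$
so \eqref{eq:forestprivacy} holds. Otherwise take $R=1$ and a single root. This algorithm is $1$-differentially private, and its accuracy $CM/n$ is at most $12A^2CMp^{1-d}/n$.
\end{proof}

\subsection{Lower bounds in dimension $d$}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(ii)]
Suppose the algorithm has accuracy $c\g$, with the constant of Proposition~\ref{prop:master}. We must bound $\g$ below by a constant times $\g_d(n,\e)$. Put $A'=2^dA$ and $\rho_0=(2A')^{-1/d}$. We may assume $\g\le\rho_0$.

Push the given measure forward to a $\g$-net. The resulting measure $\mu$ satisfies $\mu(B(x,r))\le A'r^d$ for $r\ge\g$. In particular, $\rho(x,y)\ge\rho_0$ with $\mu\otimes\mu$-probability at least $1/2$. Write
$$
L=\log n,\qquad g=\log(1/\g),\qquad u=dg-L,\qquad I=\{t\in[0,L]:\ (d-1)t<u\}.
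$$
Then $\theta_j(x)\le A'e^{(d-1)j-u}$ for all $x$, so $H\ge u_+-C$. The bound on $\theta_j$ is at most $1$ for at least $|I|-C$ levels $j\in[1,J]$. Since $d\ne1$, its sum over those levels is at most $C$. Thus $\tilde D\ge|I|-C$. Proposition~\ref{prop:master} now yields
\begin{equation}\label{eq:phi}
u_++2|I|+(g-L)_+\le\e+C.
\end{equation}

Put $h=u/(d-1)$ if $d>1$, and $h=(g-L)/(1-d)$ if $d<1$. The terms of \eqref{eq:phi} take the following values.
$$
\begin{array}{l|ccc|c}
&u_+&|I|&(g-L)_+&\text{left side}\\\hline
h\ge g&dg-L&L&g-L&(d+1)g\\
0<h<g,\ d>1&(d-1)h&h&0&(d+1)h\\
0<h<g,\ d<1&0&dh&(1-d)h&(d+1)h
\end{array}
$$
So $\min(g,h)\le\log(1/p)+C$, and this is also true when $h\le0$. The bound on $g$ means that $\g\gtrsim p$. The bound on $h$ means that $\g\gtrsim p(np)^{-1/d}$ if $d>1$, and $\g\gtrsim p^{1-d}/n$ if $d<1$.
\end{proof}

\subsection{Asymptotic result}

The next corollary is the counterpart of \cite[Theorem~9.7]{BSV} for growing budgets. It includes the case $d=1$.

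\begin{corollary}[Budgets of order $\log n$]\label{cor:asymp}
Let $T$ be a compact metric space whose Hausdorff and Minkowski dimensions both equal $d\in(0,\infty)$. Let $\beta>0$ and $a=\beta/(d+1)$. Then
$$
\lim_{n\to\infty}\frac{\log\EE(T,n,\beta\log n)}{\log n}=-a-\frac{\big(1-a\min(d,1)\big)_+}{\max(d,1)}.
$$
\end{corollary}

\begin{proof}
Rescale so that $\diam T\le1$. The hypothesis of Theorem~\ref{thm:rates}(i) holds with every exponent larger than $d$. By Frostman's lemma \cite[Theorem~8.17]{Mattila}, a compact metric space of positive $d'$-dimensional Hausdorff measure carries a probability measure that gives mass $O(r^{d'})$ to balls of radius $r$. So the hypothesis of (ii) holds with every exponent in $(0,d)$. For $d\ne1$ the claimed limit equals $\log\g_d(n,\beta\log n)/\log n$, and it is continuous in $d$ on all of $(0,\infty)$. Let both exponents tend to $d$, avoiding the value $1$.
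\end{proof}

\subsection{Covering numbers are not enough}

Let $T^*$ consist of a center $o$ and disjoint sets $T_1,T_2,\dots$ with $|T_k|=4^k$. Put $\rho(o,x)=2^{-k}$ for $x\in T_k$, and $\rho(x,y)=\rho(x,o)+\rho(o,y)$ for $x\ne y$. This space is compact, and $N(T^*,r)\asymp r^{-2}$ for $r\le1$, as for the square.

\begin{proposition}[A star beats the square]\label{prop:star}
For all $n\ge1$ and $\e\ge1$, we have $\EE(T^*,n,\e)\le Cn^{-1/2}e^{-\e/3}$. Consequently,
$$
\EE([0,1]^2,n,\e)\ge c\,\min\{e^{\e/6},\sqrt n\}\;\EE(T^*,n,\e).
$$
\end{proposition}

\begin{proof}
Put $p=e^{-\e/3}$ and $r=p/\sqrt n$. Let $o$ be the root, and let its children be the points farther than $r$ from it. Assign each child to itself and all other points to $o$. Take $q^-=5p$ and $q^+=5p^2$. The left side of \eqref{eq:forestprivacy} is at most $1+3e^\e/5\le e^\e$. The sum in Proposition~\ref{prop:forest}(ii) is at most
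$$
5p^2\sum_{k:\,2^{-k}>r}2^k+5p\sum_{k\ge1}2^{-k}\min(n,4^k)\le Cp\sqrt n.
$$
This gives the first claim, and Theorem~\ref{thm:rates}(ii) gives the second.
\end{proof}

In particular, the assumption on the Hausdorff dimension cannot be dropped from Corollary~\ref{cor:asymp}, although it is not needed for a small fixed budget.

\end{document}
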